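# A Short Convergence Proof for a Modified Proximal Point Algorithm in Complete CAT(0) Spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Garodia, Mahdi and Wasnik introduced a proximal point algorithm for a convex function, three single-valued nonexpansive mappings and three multi-valued nonexpansive mappings in a complete CAT(0) space. We give a short, self-contained proof of their Δ-convergence theorem, using one descent inequality and one minimization. As in their work, the function is proper and lower semi-continuous, the parameters stay away from zero, common solutions exist, and the multi-valued mappings have compact values which are singletons at common solutions. Convexity of the values is not needed. Their strong convergence theorems follow from the same inequality. An example shows that closed bounded values do not suffice for Δ-convergence.

Key Words: Proximal point algorithm, CAT(0) space, Δ-convergence, multi-valued nonexpansive mapping, asymptotic center.

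2010 *Mathematics Subject Classification:* 47H09, 47H10.

**Contents**

1 Introduction

2 Preliminaries

3 Main Results

4 Conclusion

5 Declarations

## 1. Introduction

Let $E$ be a closed convex subset of a complete CAT(0) space $(X,d)$, and let $f:E\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. We look for a point $x\in E$ which satisfies

$$f(x)=\min_{y\in E}f(y) \tag{1.1}$$

and is also fixed by several given nonexpansive mappings. The proximal point algorithm for (1.1) is due to Martinet [1] and Rockafellar [2] in Hilbert spaces, and to Bačák [3] in CAT(0) spaces. Suantai and Phuengrattana [4] coupled it with a single-valued and a multi-valued mapping. Garodia, Mahdi and Wasnik [5] allowed three mappings of each kind. Their main result, [5, Theorem 3.2], asserts Δ-convergence to a common solution.

The only earlier proof of this result known to us is the one in [5]. It quotes ten lemmas and obtains the required limits one by one, through more than thirty numbered formulas. It also uses a three-point inequality which fails in some CAT(0) spaces (Remark 2.3).

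A more economical approach to such algorithms is the theory of strongly quasi-nonexpansive mappings; see Khatibzadeh and Mohebbi [6, Theorem 2.1] and Worapitpong et al. [7]. To use it here, one would first have to verify strong quasi-nonexpansiveness and demiclosedness for the whole iteration step. Its convergence theorems then invoke Δ-compactness and an Opial-type lemma.

In this paper we argue directly from the inequality that defines CAT(0) spaces. One descent inequality shows that all the points computed in a step approach one another. We then minimize the limit of the squared distances from the iterates along an ultrafilter. The minimizer is a common solution and does not depend on the ultrafilter, so it is the Δ-limit.

The proof needs two short lemmas, both proved below. It does not use the nonexpansiveness of the resolvent, the resolvent identity or metric projections. The single minimization replaces the Δ-compactness theorem, the demiclosedness principles and the lemmas on asymptotic centers of subsequences.

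The underlying ideas are classical.

- Adding up the decreases of distance along a composition is familiar from Bruck and Reich [8] and, in geodesic spaces, from [9].
- Finding fixed points as asymptotic centers goes back to Edelstein [10] and, for compact-valued mappings, to Lim [11]. Ultrafilter versions of asymptotic centers appear, for example, in [12].
- The nearest-point argument for compact values is that of Lami Dozo [13], and is also used in [5].
- Identifying the limit through the convergence of distances to solutions is Opial's idea [14].

Our contribution is to arrange these ideas into a short complete proof.

## 2. Preliminaries

Throughout, $(X,d)$ is a complete CAT(0) space and $E\subset X$ is nonempty, closed and convex. We write $(1-s)u\oplus sv$ for the point of the geodesic $[u,v]$ at distance $s\,d(u,v)$ from $u$. The CAT(0) condition states that

$$d^2((1-s)u\oplus sv,\,y)\le(1-s)d^2(u,y)+s\,d^2(v,y)-s(1-s)d^2(u,v) \tag{2.1}$$

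for $u,v,y\in X$ and $s\in[0,1]$. The right side is the corresponding squared distance in the Euclidean comparison triangle.

Let $CB(E)$ be the family of nonempty closed bounded subsets of $E$, with the Hausdorff distance $H$.

**Definition 1** *A mapping $T:E\to CB(E)$ is nonexpansive if $H(Tu,Tv)\le d(u,v)$ for all $u,v\in E$. It is hemi-compact if every sequence $\{u_t\}$ in $E$ with $\operatorname{dist}(u_t,Tu_t)\to0$ has a convergent subsequence. Its fixed point set is $F(T)=\{u\in E:u\in Tu\}$.*

We identify a single-valued mapping $G$ with $u\mapsto\{Gu\}$. For such mappings, hemi-compactness is called semi-compactness.

**Definition 2** *A bounded sequence $\{p_t\}$ Δ-converges to $z$ if, for every subsequence $\{p_{t_k}\}$, the point $z$ is the unique minimizer on $X$ of $y\mapsto\limsup_k d(p_{t_k},y)$.*

We use the following standard facts about ultrafilters. Every infinite set $I\subset\mathbb N$ belongs to a nonprincipal ultrafilter $\mathcal U$. Every sequence in a compact metric space has a limit along $\mathcal U$, written $\lim_{\mathcal U}$, and this limit is a cluster point of the subsequence indexed by $I$. Such limits commute with continuous operations and preserve non-strict inequalities.

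Our first lemma is well known; see [15] for background.

**Lemma 2.1** *Let $g:X\to[0,\infty]$ be proper and lower semi-continuous, and suppose that*

$$g((1-s)u\oplus sv)\le(1-s)g(u)+s\,g(v)-s(1-s)d^2(u,v) \tag{2.2}$$

*for $u,v\in X$ and $0<s<1$. Then $g$ has a unique minimizer $z$, and*

$$g(z)+d^2(z,y)\le g(y)\qquad\text{for all }y\in X.$$

**Proof.** Let $g(y_i)\to\inf g$. With $s=1/2$, (2.2) gives $d^2(y_i,y_j)\le2g(y_i)+2g(y_j)-4\inf g$. So $\{y_i\}$ is Cauchy, and its limit $z$ is a minimizer by lower semi-continuity. By minimality and (2.2),

$$g(z)\le(1-s)g(z)+s\,g(y)-s(1-s)d^2(z,y).$$

Subtract $(1-s)g(z)$, divide by $s$ and let $s\to0$. This gives the stated inequality, and hence uniqueness. □

The function $f$ in our theorems attains its minimum. We subtract this minimum and put $f=\infty$ outside $E$. Thus, from now on, $f:X\to[0,\infty]$ is convex and lower semi-continuous, and $\arg\min f=\{f=0\}\subset E$.

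For $p\in X$ and $\mu>0$, the function $2\mu f+d^2(\cdot,p)$ satisfies (2.2). Its minimizer is the resolvent $J_\mu p\in E$. Lemma 2.1 becomes the usual proximal inequality (cf. [3,15]):

$$2\mu f(J_\mu p)+d^2(J_\mu p,p)+d^2(J_\mu p,y)\le2\mu f(y)+d^2(p,y)\qquad(p,y\in X). \tag{2.3}$$

For positive weights with $\theta_1+\theta_2+\theta_3=1$, we use the customary convention

$$\theta_1u_1\oplus\theta_2u_2\oplus\theta_3u_3=\sigma v\oplus\theta_3u_3,\qquad\sigma=\theta_1+\theta_2,\quad v=\tfrac{\theta_1}{\sigma}u_1\oplus\tfrac{\theta_2}{\sigma}u_2.$$

The estimates in the next lemma are symmetric in the three indices, so our results also hold for any other bracketing.

**Lemma 2.2** *Let $m=\theta_1u_1\oplus\theta_2u_2\oplus\theta_3u_3$ with all $\theta_i\ge a>0$. Put $D=\operatorname{diam}\{u_1,u_2,u_3\}$ and $c=a^2/2$.*

*(i) We have $d(m,u_i)\le D$ for each $i$.*

*(ii) Let $x\in X$ and $\varepsilon\ge0$. If all three numbers $d^2(u_i,x)$ are at most $R$, and one of them is at most $R-\varepsilon$, then*

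$$d^2(m,x)\le R-c(\varepsilon+D^2).$$

**Proof.** Two applications of (2.1) give, for every $x\in X$,

$$d^2(m,x)\le\sum_i\theta_id^2(u_i,x)-\frac{\theta_1\theta_2}{\sigma}d^2(u_1,u_2)-\sigma\theta_3\,d^2(v,u_3).$$

Taking $x=u_1,u_2,u_3$ proves (i). Since $v\in[u_1,u_2]$, we have $D\le d(u_1,u_2)+d(v,u_3)$. The two subtracted terms have coefficients at least $a^2$, so together they are at least $cD^2$. In (ii), the weighted sum is at most $R-a\varepsilon\le R-c\varepsilon$, and the claim follows. □

**Remark 2.3** The proof of [5, Theorem 3.1] uses instead the inequality

$$d^2(m,x)\le\sum_i\theta_id^2(u_i,x)-\sum_{i<j}\theta_i\theta_jd^2(u_i,u_j).$$

This holds in Hilbert spaces, but not in all CAT(0) spaces. Glue three unit segments at a common endpoint $x$, let $u_1,u_2,u_3$ be the free ends, and take $\theta_i=1/3$. The right side is then $1-4/3<0$.

## 3. Main Results

We work under the hypotheses of [5, Theorem 3.1].

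**(H1)** For $n=1,2,3$, the mappings $G_n:E\to E$ and $S_n:E\to CB(E)$ are nonexpansive. The function $f$ is proper, convex and lower semi-continuous on $E$.

**(H2)** The set $\Omega=\arg\min f\cap\bigcap_{n=1}^3\big(F(G_n)\cap F(S_n)\big)$ is nonempty, and $S_nx=\{x\}$ for $x\in\Omega$ and $n=1,2,3$.

**(H3)** There are $a,\lambda>0$ such that, for every $t$, we have $\lambda_t\ge\lambda$, and each of the triples $(\alpha_t,\beta_t,\gamma_t)$, $(\psi_t,\kappa_t,\phi_t)$, $(\delta_t,\eta_t,\xi_t)$ has sum $1$ and entries at least $a$.

Starting from $p_1\in E$, the algorithm is

$$\begin{cases}
w_t=J_{\lambda_t}p_t,\\
r_t=\alpha_tp_t\oplus\beta_tw_t'\oplus\gamma_tw_t'', & w_t'\in S_1p_t,\ \ w_t''\in S_2w_t,\\
q_t=\psi_tp_t\oplus\kappa_tw_t'''\oplus\phi_tG_1p_t, & w_t'''\in S_3r_t,\\
p_{t+1}=\delta_tG_1p_t\oplus\eta_tG_2p_t\oplus\xi_tG_3q_t.
\end{cases} \tag{3.1}$$

The three selections are arbitrary. The sets containing them are not specified in the statements in [5]; we read them from formulas (3.3) and (3.4) of that paper.

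**Theorem 3.1** *Assume (H1)–(H3), and let $\{p_t\}$ be given by (3.1). Then:*

*(i) $d(p_t,x)$ is nonincreasing, and hence convergent, for every $x\in\Omega$;*

*(ii) $d(p_t,w_t)\to0$ and $f(w_t)\to\min f=0$;*

*(iii) $\operatorname{dist}(p_t,S_np_t)\to0$ for $n=1,2,3$;*

*(iv) $d(p_t,G_np_t)\to0$ for $n=1,2,3$;*

*(v) $d(p_t,J_\lambda p_t)\to0$.*

**Proof.** Put $e_t=2\lambda_tf(w_t)+d^2(p_t,w_t)$. Let $A_t,B_t,C_t$ be the respective diameters of

$$\{p_t,w_t',w_t''\},\qquad\{p_t,w_t''',G_1p_t\},\qquad\{G_1p_t,G_2p_t,G_3q_t\}.$$

Fix $x\in\Omega$ and put $R_t=d^2(p_t,x)$. None of the six mappings $T$ increases the distance to $x$: since $Tx=\{x\}$, every $v\in Tu$ satisfies $d(v,x)\le H(Tu,Tx)\le d(u,x)$.

Apply (2.3) with $y=x$. Then apply Lemma 2.2(ii) three times, with $w_t''$, $w_t'''$ and $G_3q_t$ in turn as the point with the improved bound. Since $c\le1$, we get successively

$$\begin{aligned}
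d^2(w_t,x)&\le R_t-e_t,\\
d^2(r_t,x)&\le R_t-c\,(e_t+A_t^2),\\
d^2(q_t,x)&\le R_t-c^2(e_t+A_t^2+B_t^2),\\
R_{t+1}&\le R_t-c^3(e_t+A_t^2+B_t^2+C_t^2).
\end{aligned} \tag{3.2}$$

Thus $R_t$ is nonincreasing and $e_t,A_t,B_t,C_t\to0$. As $\lambda_t\ge\lambda$, this proves (i) and (ii).

Lemma 2.2(i) gives $d(p_t,r_t)\le A_t$ and $d(p_t,q_t)\le B_t$. So (iii) and (iv) follow from nonexpansiveness and the triangle inequality:

$$\begin{aligned}
\operatorname{dist}(p_t,S_1p_t)&\le A_t, & d(p_t,G_1p_t)&\le B_t,\\
\operatorname{dist}(p_t,S_2p_t)&\le A_t+d(w_t,p_t),\qquad & d(p_t,G_2p_t)&\le B_t+C_t,\\
\operatorname{dist}(p_t,S_3p_t)&\le B_t+A_t, & d(p_t,G_3p_t)&\le2B_t+C_t.
\end{aligned}$$

Finally, (2.3) gives $d^2(p_t,J_\lambda p_t)\le2\lambda f(w_t)+d^2(p_t,w_t)\le e_t$, which proves (v). □

The next statement is the main theorem of [5], without the assumption that the values of $S_n$ are convex.

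**Theorem 3.2** *Assume (H1)–(H3), and let $S_1,S_2,S_3$ have compact values. Then every sequence $\{p_t\}$ given by (3.1) Δ-converges to a point of $\Omega$.*

**Proof.** The sequence is bounded by Theorem 3.1(i). Take a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$ and put

$$h(y)=\lim_{\mathcal U}d^2(p_t,y)\qquad(y\in X).$$

The function $\sqrt h$ is $1$-Lipschitz, and $h$ inherits (2.2) from (2.1). By Lemma 2.1, there is $z\in X$ with

$$h(z)+d^2(z,y)\le h(y)\qquad(y\in X). \tag{3.3}$$

In particular, $h(y)\le h(z)$ forces $y=z$.

*The point $z$ minimizes $f$.* By (2.3),

$$2\lambda f(J_\lambda z)+d^2(J_\lambda z,w_t)\le2\lambda f(w_t)+d^2(z,w_t).$$

Taking the limit along $\mathcal U$ and using Theorem 3.1(ii), we get $2\lambda f(J_\lambda z)+h(J_\lambda z)\le h(z)$. Hence $J_\lambda z=z$ and $f(z)=0$. In particular, $z\in E$.

*The point $z$ lies in $\Omega$.* Let $T$ be any of the six mappings, and let $y_t$ be a point of the compact set $Tz$ nearest to $p_t$. Then

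$$d(p_t,y_t)\le\operatorname{dist}(p_t,Tp_t)+H(Tp_t,Tz)\le\operatorname{dist}(p_t,Tp_t)+d(p_t,z).$$

By Theorem 3.1(iii) and (iv), the point $y=\lim_{\mathcal U}y_t\in Tz$ satisfies $h(y)\le h(z)$. So $z=y\in Tz$.

*The point $z$ is the Δ-limit.* By Theorem 3.1(i), the restriction of $h$ to $\Omega$ does not depend on $\mathcal U$. Neither does $z$, which is the unique minimizer of that restriction. Given a subsequence $\{p_{t_k}\}$, we may therefore choose $\mathcal U$ to contain $\{t_k:k\in\mathbb N\}$. Then (3.3) yields

$$\limsup_kd^2(p_{t_k},y)\ge h(y)\ge\lim_td^2(p_t,z)+d^2(z,y)\qquad(y\in X). \tag{3.4}$$

Thus $z$ is the unique minimizer of $y\mapsto\limsup_kd(p_{t_k},y)$. □

We turn to strong convergence. The following statement contains Theorems 3.3 and 3.4 and Corollary 3.6 of [5].

**Theorem 3.3** *Assume (H1)–(H3). Suppose that one of $J_\lambda|_E,G_1,G_2,G_3$ is semi-compact, or one of $S_1,S_2,S_3$ is hemi-compact, or $E$ is compact. Then every sequence $\{p_t\}$ given by (3.1) converges strongly to a point of $\Omega$.*

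**Proof.** In each case, by Theorem 3.1(iii)–(v) or by compactness, some subsequence $\{p_{t_k}\}$ converges to a point $y\in E$. For each of the six mappings $T$,

$$\operatorname{dist}(y,Ty)\le2d(y,p_{t_k})+\operatorname{dist}(p_{t_k},Tp_{t_k})\to0,$$

so $y$ lies in the closed set $Ty$. Also $w_{t_k}\to y$, so $f(y)\le\liminf_kf(w_{t_k})=0$. Hence $y\in\Omega$, and Theorem 3.1(i) gives $d(p_t,y)\to0$. □

**Corollary 3.4** *Under the hypotheses of Theorem 3.2, if $X$ is a real Hilbert space, then $\{p_t\}$ converges weakly to a point of $\Omega$.*

**Proof.** Put $y=z-v$ in (3.4) and expand the square. This gives $\limsup_k\langle p_{t_k}-z,v\rangle\ge0$ for every subsequence and every $v\in X$. Applying this to both $v$ and $-v$ shows that $\langle p_t-z,v\rangle\to0$. □

Corollary 3.5 of [5] asserts this weak convergence for mappings with merely closed bounded values. It is false in that generality, as the next example shows. The example plays no part in the proofs above.

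**Example 3.5** Let $X=E=L^2((0,1);\mathbb C)$, regarded as a real Hilbert space. For convenience we start the indices at $t=9$. Define

$$u_t(s)=\exp\big(i\max\{s,\tfrac12\}\log t\big).$$

Then $\|u_t\|=1$ and $\|u_{t+1}-u_t\|\le1/t$. On $(0,\frac12)$, the function $u_t$ is the constant $e^{(i/2)\log t}$, so $\{u_t\}$ does not converge weakly. The restrictions to $(\frac12,1)$ have constant nonzero norm and tend weakly to $0$ by the Riemann–Lebesgue lemma. So no subsequence of $\{u_t\}$ converges in norm.

Put $\varepsilon_t=9/t^2\le1/9$ and $k_t=9(1-\varepsilon_t)u_{t+1}-8u_t$. Then

$$\|k_t\|^2=(1-9\varepsilon_t)^2+72(1-\varepsilon_t)\|u_{t+1}-u_t\|^2\le1-9\varepsilon_t+8\varepsilon_t<1.$$

Since $\|k_t-u_t\|\to0$, the set $K=\{k_t:t\ge9\}$ has no accumulation point and is closed. The mapping $S_3x=\|x\|K$ is nonexpansive, has closed bounded values, and satisfies $F(S_3)=\{0\}=S_30$.

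Take $G_nx=x$, $S_1x=S_2x=\{x\}$, $f=0$, $\lambda_t=1$ and all weights equal to $1/3$. Then (H1)–(H3) hold, and (3.1) reduces to

$$p_{t+1}=\tfrac89p_t+\tfrac19w_t''',\qquad w_t'''\in\|p_t\|K.$$

Starting from $p_9=u_9$ and choosing $w_t'''=\|p_t\|k_t$, we obtain

$$p_t=\Big(\prod_{9\le j<t}(1-\varepsilon_j)\Big)u_t.$$

The product has a positive limit, so $\{p_t\}$ does not converge weakly. Since weak convergence and Δ-convergence agree in Hilbert spaces, it does not Δ-converge either.

## 4. Conclusion

The Δ-convergence theorem of Garodia, Mahdi and Wasnik [5] follows from the descent inequality (3.2) and the minimization (3.3). The argument recovers Theorems 3.1–3.4 and Corollary 3.6 of [5] in full. It avoids the inequality discussed in Remark 2.3 and does not require convex values. Corollary 3.5 of [5] holds for compact values and can fail for closed bounded ones.

## 5. Declarations

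No data or computer code were used in this work.
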